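\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\kk}{\mathcal{K}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\D}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{asp}{Assumption}

\begin{document}

\title{Feature kernels and minimax rates for\\ deep neural reproducing kernel Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural reproducing kernel Banach spaces describe deep networks whose hidden layers are infinite-dimensional Hilbert spaces. Representer theorems are known for these spaces, but their statistical properties were left open. We show that, in a wide regime, such a space is exactly as hard to learn as the hardest kernel models obtained by freezing its features. If $b$ is the worst eigenvalue decay exponent of the kernels generated by the neurons, then the minimax exponent is $b/(b+1)$, as in kernel regression, and least squares attains it. This holds at every depth for H\"older hidden kernels whenever $b\le2$, and for every $b$ if the hidden kernels are smooth. In particular, for uniform inputs in dimension $d\ge3$, the exponent $(d+3)/(2d+3)$ of shallow ReLU networks persists at every depth, with no rank constraint. For arbitrary infinite-dimensional hidden layers, we also compute the worst exponent over all activations and input distributions. It equals $(q+2)/(2q+2)$, where $q$ is a packing dimension of the layers.
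\end{abstract}

\maketitle

\section{Introduction}

A neural network learns its features together with the linear combination that turns them into a prediction, while a kernel method learns only the linear combination. For kernel methods the statistical picture is classical. If the eigenvalues of the kernel decay like $n^{-b}$, the optimal squared error from $N$ samples, over a ball of the reproducing kernel Hilbert space (RKHS), has order $N^{-b/(b+1)}$ \cite{CDV}. One would like to know how much is lost when the features must be learned too, and whether the loss grows with the number of layers.

Shallow networks of infinite width form Banach spaces parameterized by measures \cite{Bach,BDRV1}. Their balls are convex hulls, whose complexity is well understood \cite{BP,BKP,SX}. For the ReLU in dimension $d$, the minimax exponent is $(d+3)/(2d+3)$ \cite{PN2}. To model deep networks, Parhi and Nowak \cite{PN1} composed shallow spaces through finite-dimensional bottlenecks. Bartolucci, De Vito, Rosasco and Vigogna \cite{BDRV} removed this rank constraint. In their \emph{neural reproducing kernel Banach spaces} (RKBS), each hidden layer is an RKHS over a set of neurons, and the weights are vector measures. They proved a representer theorem and listed the statistical properties of these spaces as an open direction. Other function spaces for deep networks are studied in \cite{EW,HSB,NN,OP}.

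The balls of a deep neural RKBS need not be convex, and the known tools for deep networks lose in the exponent. Norm-based estimates \cite{BFT,GRS,EW} give the rate $N^{-1/2}$. The entropy bounds for deep variation spaces in \cite{NN} leave a gap between the upper and lower exponents. The work closest to ours is that of Suzuki \cite{Suz}, who attached a kernel to each layer of an infinitely wide network and obtained the rate $N^{-b/(b+2)}$, up to logarithms, from eigenvalue decay $n^{-b}$. The loss with respect to the kernel rate comes from counting the $n^2$ weights between two layers of width $n$. His model differs from ours, and his hypothesis concerns the target network while ours is uniform over a ball, so neither result contains the other.

Here we show that deep neural RKBS attain the kernel rate. Let $b$ be the worst decay exponent of the kernels generated by the neurons, and let $a\ge1$ be the worst decay exponent of the reproducing kernels of the hidden layers. When the latter kernels are H\"older continuous, our main theorem states that the minimax exponent is
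\[
\varrho=\frac{b}{b+1}\qquad\text{whenever}\qquad b\le a+1 .
\]
This covers every case in which $b/(b+1)\le2/3$, and every $b$ when the hidden kernels are smooth. A nonlinear estimation problem is thereby reduced to a question about eigenvalues. As consequences, least squares adapts to the intrinsic dimension of the data, and the shallow ReLU exponent persists at all depths and in infinite rank. We also find the exact worst-case exponent for hidden layers with no regularity or compactness. When $b>a+1$ we obtain only two-sided bounds, which for the ReLU with uniform inputs and infinite-dimensional layers differ by at most $3/(d-1)$.

The proof does not approximate the hidden states to the target accuracy, which can be too expensive. We describe each layer only on a hyperbolic cross of about $M\log M$ coefficients, where $M=N^{1/(b+1)}$. What is left over may be far too large in norm to be discarded. However, it has small Rademacher average, and this property passes through the nonlinearity. For a single convex hull, a splitting of this kind appears in \cite{BKP}. We also borrow hyperbolic crosses \cite{DTU}, maximal volume selection \cite{GT}, and determinant estimates for greedy algorithms \cite{DPW,LS}.

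Section~\ref{sec:prelim} fixes the model and the learning problem. Section~\ref{sec:kernels} introduces the two exponents and draws from each an approximation lemma. Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:free} determines the distribution-free rate, and Section~\ref{sec:relu} treats the ReLU. Tools from empirical process theory are gathered in Appendix~\ref{sec:app}, and recurring symbols in Table~\ref{tab}.

\begin{table}[h]
\caption{Notation}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\textsf{symbol}&\textsf{meaning}&\textsf{symbol}&\textsf{meaning}\\ \hline
$X$ & closed unit ball of $\R^d$ & $\bb_R$ & functions of cost at most $R$\\
$\|\cdot\|_P$ & norm of $L^2(X,P)$ & $\kk_R$ & feature kernels\\
$\xx_\ell$, $K_\ell$ & hidden layer and its kernel & $a$, $b$ & decay exponents\\
$z_{\ell,\theta}$, $h_{\ell,\theta}$ & preactivation, neuron & $\varrho$ & minimax exponent\\ \hline
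\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection*{Neural RKBS}
Fix a depth $L\ge1$ and a $1$-Lipschitz activation $\sigma$ with $\sigma(0)=0$. We assume that $\sigma$ is bi-Lipschitz on some open interval. This is true of every nonconstant piecewise $C^1$ function, and is used only in the lower bounds.

For $\ell=1,\dots,L$, let $\Theta_\ell$ be a locally compact, second countable Hausdorff space. Let $\xx_\ell\ne\{0\}$ be an RKHS on $\Theta_\ell$ with a continuous kernel $K_\ell$, normalized so that $K_\ell(\theta,\theta)\le1$. We call $K_\ell$ a \emph{hidden kernel}, and write $K_\theta=K_\ell(\cdot,\theta)$ when the layer is clear. Let $\Theta_0=\{1,\dots,d\}$, and regard $\xx_{L+1}=\R$ as an RKHS on a single point.

\begin{dfn}[Neural RKBS, after \cite{BDRV}]
A \emph{network} consists of offsets $c_\ell\in\xx_{\ell+1}$ and $\xx_{\ell+1}$-valued measures $\mu_\ell$ of bounded variation on $\Theta_\ell$, for $\ell=0,\dots,L$. Starting from $h_{0,i}(x)=x_i$ for $x\in X$, it computes
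\[
x^{(\ell+1)}=c_\ell+\int_{\Theta_\ell}h_{\ell,\theta}(x)\D\mu_\ell(\theta),\qquad
z_{\ell,\theta}(x)=x^{(\ell)}(\theta),\qquad h_{\ell,\theta}=\sigma(z_{\ell,\theta}),
\]
where the last two formulas apply for $\ell\ge1$. Its output is $f(x)=x^{(L+1)}$, and its \emph{cost} is $\sum_\ell(\|c_\ell\|+\|\mu_\ell\|_{\rm TV})$. We denote by $\bb_R$ the set of outputs of networks of cost at most $R$. The \emph{neural RKBS} is $\bigcup_R\bb_R$.
\end{dfn}

We call $z_{\ell,\theta}$ a \emph{preactivation} and $h_{\ell,\theta}$ a \emph{neuron}. By induction, if the cost is at most $R$ and $R\ge1$, then $x\mapsto x^{(\ell)}$ is bounded by $R^\ell$ and is $R^\ell$-Lipschitz. The same holds for the neurons, and $\theta\mapsto h_{\ell,\theta}$ is continuous with values in $C(X)$.

\begin{rmk}
The offsets are trained and penalized, as in the discrete model of \cite{BDRV}. The general model there also multiplies the neurons by a bounded damping function. This factor can be absorbed into $\mu_\ell$, so the damped balls are contained in balls $\bb_R$.
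\end{rmk}

\subsection*{Regression}
Fix a probability measure $P$ on $X$. We observe $N\ge2$ independent copies of $(x,y)$, where $x\sim P$ and $|y|\le Y$, and we estimate $f^*(x)=\E[y\mid x]$. A \emph{least squares estimator} on $\bb_R$ is a measurable choice of $\hat f\in\bb_R$ whose empirical mean squared error is within $1/N$ of the infimum. The minimax risk is
\[
\mathcal E_N(R,Y)=\inf_{\hat f}\ \sup\ \E\|\hat f-f^*\|_P^2 ,
\]
where the infimum is over all estimators, and the supremum is over the distributions as above with $f^*\in\bb_R$.

\begin{dfn}[Minimax exponent]
The \emph{minimax exponent} $\varrho$ is the supremum of the $t\in[0,1]$ such that $\mathcal E_N(R,Y)=O(N^{-t})$ for all $R$ and $Y$.
\end{dfn}

Constants $C,c>0$ may change from line to line. They may depend on $d,L,\sigma,K_\ell,P,R,Y$ and on the exponents under consideration, but never on the network or on $N,M,n$.

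\section{Feature Kernels and Hidden Kernels}\label{sec:kernels}

For a positive semidefinite kernel $k$ and a probability measure $\pi$, let $\lambda_n(k,\pi)$ be the $n$-th largest eigenvalue of the integral operator of $k$ on $L^2(\pi)$.

\begin{dfn}[Feature kernels and decay exponents]
Given a network, a layer $1\le\ell\le L$ and a probability measure $\nu$ on $\Theta_\ell$, the associated \emph{feature kernel} is
\[
k(x,x')=\int_{\Theta_\ell}h_{\ell,\theta}(x)h_{\ell,\theta}(x')\D\nu(\theta).
\]
Let $\kk_R$ be the set of all feature kernels of networks of cost at most $R$. We define
\begin{align*}
b&=\sup\Big\{\beta:\ \sup_{k\in\kk_R}\ \sup_n\ n^\beta\lambda_n(k,P)<\infty\ \text{ for every }R\Big\},\\
a&=\sup\Big\{\alpha:\ \max_{1\le\ell\le L}\ \sup_\nu\ \sup_n\ n^\alpha\lambda_n(K_\ell,\nu)<\infty\Big\}.
\end{align*}
\end{dfn}

The traces are bounded, so $a,b\in[1,\infty]$. We read $b/(b+1)$ as $1$ if $b=\infty$. Kernels of finite rank have $a=\infty$, and so do $C^\infty$ kernels on a cube, by piecewise polynomial approximation. For the Sobolev space $H^s([0,1]^r)$ with $s>r/2$, Lebesgue measure shows that $a\le2s/r$, which can be arbitrarily close to $1$.

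Lower bounds on $b$ come from linear approximation. If all the neurons of a layer lie within $\|\cdot\|_P$-distance $\delta$ of one $n$-dimensional subspace, then every feature kernel of that layer satisfies
\begin{equation}\label{eq:tail}
n\,\lambda_{2n}(k,P)\le\sum_{j>n}\lambda_j(k,P)\le\delta^2 .
\end{equation}
For instance, approximating the neurons by piecewise constants gives $b\ge1+2/d$.

\subsection*{Approximating the neurons}
We need a converse of \eqref{eq:tail} that also controls the coefficients.

\begin{lem}\label{lem:vol}
Let $\beta=1+2\gamma\in(1,b)$, and let $H\subset C(X)$ be a compact set of neurons from one layer $0\le\ell\le L$ of one network of cost at most $R$. For every $n\ge1$ there is $H_n\subset H$ with $|H_n|<n$ such that each $h\in H$ is within $\|\cdot\|_P$-distance $Cn^{-\gamma}$ of a linear combination of $H_n$ with coefficients in $[-1,1]$.
\end{lem}

\begin{proof}
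Let $V_m$ be the largest volume in $L^2(P)$ of a parallelepiped spanned by $m$ elements of $H$, with $V_0=1$. If $G$ is the Gram matrix of $n$ neurons, the eigenvalues of $G/n$ are those of the feature kernel with $\nu$ uniform on these neurons. The $j$-th one is therefore at most $Cj^{-\beta}$. The same is true for $\ell=0$, where the rank is at most $d$. Thus $V_n^2\le(Cn)^n(n!)^{-\beta}$, and $V_n\le\delta^n$ with $\delta=Cn^{-\gamma}$.

Let $m$ be the least index with $V_{m+1}\le\delta V_m$. Then $m<n$ and $V_m>0$. Choose $H_n$ attaining $V_m$. The distance of any $h\in H$ from the span of $H_n$ is at most $V_{m+1}/V_m\le\delta$. If the projection of $h$ has coefficient $t$ on some $h'\in H_n$, then replacing $h'$ by $h$ gives volume at least $|t|V_m$. Hence $|t|\le1$.
\end{proof}

\subsection*{Approximating the evaluation functionals}
Let $\xx$ be a hidden layer with kernel $K$ on $\Theta$. A probability measure $Q$ on the unit ball of $\xx$ defines the Hilbert seminorm
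\[
\|e\|_Q=\Big(\int\langle v,e\rangle^2\D Q(v)\Big)^{1/2}\le\|e\| .
\]
In the main proof, $Q$ is the distribution of the incoming weights. We approximate the vectors $K_\theta$ in this seminorm at all dyadic scales. The approximating vectors may depend on $Q$ freely, but the coefficients must come from a short list fixed in advance.

\begin{dfn}[Compressible kernel]\label{def:comp}
The kernel $K$ is \emph{compressible of order} $\gamma>0$ if there is a constant $A$ with the following property. For every $M=2^J\ge2$ there are an integer $I\le M^A$ and a list of at most $\exp(AMJ^2)$ arrays
\[
t_{ijk}\in[-1,1],\qquad1\le i\le I,\quad0\le j\le J,\quad1\le k\le2^j,
\]
such that, for every $Q$, some array in the list, some points $\theta_1,\dots,\theta_I\in\Theta$ and some vectors $e_1,\dots,e_M$ in the unit ball of $\xx$ satisfy
\begin{equation}\label{eq:comp}
\sup_\theta\min_i\|K_\theta-K_{\theta_i}\|_Q\le AM^{-\gamma},\qquad
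\Big\|K_{\theta_i}-\sum_{k\le2^j}t_{ijk}e_k\Big\|_Q\le A2^{-j\gamma}\quad\text{for all }i,j.
\end{equation}
\end{dfn}

\begin{lem}\label{lem:holder}
Let $K$ be H\"older continuous on a compact subset of a Euclidean space, and suppose that $\lambda_n(K,\nu)\le Cn^{-2\gamma}$ for all $n$ and $\nu$. Then $K$ is compressible of order $\gamma$.
\end{lem}

\begin{proof}
The map $\theta\mapsto K_\theta$ is H\"older continuous. We can therefore fix $I\le M^C$ points $\theta_i$, independently of $Q$, such that every $K_\theta$ is within $M^{-\gamma}$ of some $K_{\theta_i}$ in the norm of $\xx$. This gives the first inequality in \eqref{eq:comp}.

Given $Q$, we construct orthonormal vectors $e_1,\dots,e_M$ in $\xx$. Having chosen $e_1,\dots,e_m$, put
\[
r_i=K_{\theta_i}-\sum_{k\le m}\langle K_{\theta_i},e_k\rangle e_k,\qquad\delta_m=\max_i\|r_i\|_Q .
\]
Select an index $i$ attaining the maximum and let $e_{m+1}=r_i/\|r_i\|$, so that $\delta_m=\|r_i\|\,\|e_{m+1}\|_Q$. If $\delta_m=0$, stop instead and set the remaining vectors to zero.

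Suppose that $n$ steps are completed, and let $G$ be the kernel matrix of the $n$ selected points. Its determinant is the product of the selected $\|r_i\|^2$. Bessel's inequality gives $\sum_k\|e_k\|_Q^2\le1$, so $\prod_{k\le n}\|e_k\|_Q^2\le n^{-n}$. Taking $\nu$ uniform on the selected points, we get
\[
\prod_{m<n}\delta_m^2\le\det(G/n)\le C^n(n!)^{-2\gamma}.
\]
Whether or not the construction stops, for each $j$ there is thus $m_j<2^j$ with $\delta_{m_j}\le C2^{-j\gamma}$. Set $t_{ijk}=\langle K_{\theta_i},e_k\rangle$ for $k\le m_j$, and $t_{ijk}=0$ otherwise. This proves the second inequality. The array is determined by the selected indices and the numbers $m_j$, which leaves at most $(I+1)^MM^{J+1}$ possibilities.
\end{proof}

\section{Minimax Rates for Deep Neural RKBS}\label{sec:main}

Our main theorem uses the following qualitative condition. Neither the H\"older exponents nor the dimensions that appear in it enter the rate.

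\begin{asp}\label{asp}
For $\ell=1,\dots,L$, the set $\Theta_\ell$ is a compact subset of a Euclidean space, and $K_\ell$ is H\"older continuous.
\end{asp}

Examples are linear kernels on spheres, which give layers of finite rank, Gaussian kernels on cubes, and all Sobolev layers $H^s([0,1]^r)$ with $s>r/2$.

\begin{thm}[Minimax rates for deep neural RKBS]\label{thm:main}
Under Assumption~\ref{asp}, let $1<\beta<\min\{b,a+1\}$. For all $R$ and $Y$, every least squares estimator on $\bb_R$ satisfies
\begin{equation}\label{eq:main}
\E\|\hat f-f^*\|_P^2\le3\inf_{f\in\bb_R}\|f-f^*\|_P^2+CN^{-\beta/(\beta+1)} .
\end{equation}
Conversely, $\varrho\le b/(b+1)$, with or without Assumption~\ref{asp}. Hence, under Assumption~\ref{asp},
\[
\varrho=\frac b{b+1}\qquad\text{whenever }b\le a+1,
\]
and in particular whenever $b\le2$.
\end{thm}

For a bounded set $E\subset C(X)$, define the Rademacher average
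\[
\Rad(E)=\E\sup_{g\in E}\Big|\frac1{\sqrt N}\sum_{i=1}^N\epsilon_ig(x_i)\Big| ,
\]
where the points $x_i\sim P$ and the uniform signs $\epsilon_i$ are independent. The upper bound rests on a decomposition of $\bb_R$ into a small number of pieces with small Rademacher average.

\begin{prop}[Decomposition of the ball]\label{prop:dec}
Let $\beta=1+2\gamma\in(1,b)$, and suppose that $K_1,\dots,K_L$ are compressible of order $\gamma$. If $M=2^J\ge2$ and $M^{\beta+1}\le N$, then $\bb_R$ is a union of at most $\exp(CMJ^2)$ sets $F$ with
\[
\Rad(F-F)\le CJ^CM^{-\gamma}.
\]
\end{prop}

\begin{proof}
We prove the following statement for $\ell=1,\dots,L+1$.

\begin{itemize}[leftmargin=3em]
\item[$(*_\ell)$] The networks of cost at most $R$ can be divided into at most $\exp(CMJ^2)$ cells. Each cell has a set $Z$ of at most $M^C$ preactivations from layer $\ell$ of a single one of its networks, and a bounded set $E\subset C(X)$ with $\Rad(E)\le CJ^CM^{-\gamma}$, such that $z_{\ell,\theta}\in Z+E$ for every network in the cell and every $\theta\in\Theta_\ell$.
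\end{itemize}

For $\ell=L+1$ the set $Z$ consists of one output function, so $(*_{L+1})$ implies the proposition. The kernel of $\xx_{L+1}=\R$ is trivially compressible. We fix $0\le\ell\le L$ and a cell, and subdivide it to obtain $(*_{\ell+1})$. For $\ell=0$, we start from a single cell containing all the networks.

\emph{Passing through the activation.} If $\ell=0$, let $S$ consist of the constant $1$ and the coordinate functions, and let $E'=\{0\}$. If $\ell\ge1$, let $S=\{1\}\cup\sigma(Z)$, and let $E'$ be the closed absolutely convex hull in $C(X)$ of
\[
\{\sigma(z+g)-\sigma(z):z\in Z,\ g\in E\}.
\]
In both cases, all the neurons of layer $\ell$ of all the networks in the cell lie in $S+E'$. By Lemma~\ref{lem:rad}, $\Rad(E')\le CJ^CM^{-\gamma}$.

\emph{The scales of layer $\ell$.} Apply Lemma~\ref{lem:vol} to $S\setminus\{1\}$ with $n=2^j$, and add back the constant. For $0\le j\le J$ we obtain $S_j\subset S$ with $|S_j|\le2^j$ and, for each $s\in S$, a function
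\[
\Pi_js=\sum_{s'\in S_j}\pi_j(s,s')s',\qquad|\pi_j(s,s')|\le1,\qquad\|s-\Pi_js\|_P\le C2^{-j\gamma}.
\]
Let $D$ be the absolutely convex hull of all the functions $s$ and $2^{j\gamma}(s-\Pi_js)$. There are at most $M^C$ of them. Their $L^2(P)$ norms are at most $C$, and their uniform norms are at most $CM^{1+\gamma}\le C\sqrt N$. Hence $\Rad(D)\le CJ$ by Lemma~\ref{lem:rad}. Everything defined so far depends only on the cell.

\emph{Reduction to finitely many weights.} Now take a network in the cell. The sets $\{\theta:h_{\ell,\theta}-s\in E'\}$, $s\in S$, are closed and cover $\Theta_\ell$. Shrink them to a Borel partition, let $w_s\in\xx_{\ell+1}$ be the $\mu_\ell$-measure of the part indexed by $s$, and add $c_\ell$ to $w_1$. Then $\sum_s\|w_s\|\le R$. For $e\in\xx_{\ell+1}$ put
\[
Te=\sum_{s\in S}\langle w_s,e\rangle s,\qquad T_je=\sum_{s\in S}\langle w_s,e\rangle\Pi_js .
\]
For $\theta\in\Theta_{\ell+1}$, the scalar measure $\langle\mu_\ell(\cdot),K_\theta\rangle$ has total variation at most $R$. Therefore
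\begin{equation}\label{eq:z}
z_{\ell+1,\theta}\in TK_\theta+RE' .
\end{equation}
Let $Q$ put mass $\|w_s\|/R$ at $w_s/\|w_s\|$ for each $w_s\ne0$, and the remaining mass at $0$. Then $\sum_s|\langle w_s,e\rangle|\le R\|e\|_Q$, so that
\begin{equation}\label{eq:T}
Te\in R\|e\|_Q\,D,\qquad(T-T_j)e\in R\,2^{-j\gamma}\|e\|_Q\,D .
\end{equation}

\emph{The hyperbolic cross.} Apply Definition~\ref{def:comp} to $K_{\ell+1}$ and this $Q$. Put $u_{ij}=\sum_{k\le2^j}t_{ijk}e_k$, $u_{i,-1}=0$ and $v_{ij}=u_{ij}-u_{i,j-1}$, so that $\|v_{ij}\|_Q\le C2^{-j\gamma}$. We pair scale $j$ of layer $\ell+1$ with scale $J-j$ of layer $\ell$:
\[
TK_{\theta_i}=\sum_{j=0}^JT_{J-j}v_{ij}+\sum_{j=0}^J(T-T_{J-j})v_{ij}+T(K_{\theta_i}-u_{iJ}).
\]
Call the first sum $\zeta_i$. By \eqref{eq:comp} and \eqref{eq:T}, each of the other $J+2$ terms belongs to $CM^{-\gamma}D$. Moreover, for every $\theta$ there is an $i$ with $T(K_\theta-K_{\theta_i})\in CM^{-\gamma}D$. For this $i$, \eqref{eq:z} gives
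\begin{equation}\label{eq:zeta}
z_{\ell+1,\theta}\in\zeta_i+RE'+CJM^{-\gamma}D .
\end{equation}
In particular, \eqref{eq:zeta} holds for every $i$ with $\theta=\theta_i$.

\emph{Subdividing the cell.} The coefficient of $s'\in S_{J-j}$ in $T_{J-j}e_k$ is
\[
\sum_{s\in S}\langle w_s,e_k\rangle\,\pi_{J-j}(s,s')\in[-R,R].
\]
Label the network by its array $t$ and by these coefficients for $0\le j\le J$ and $k\le2^j$, rounded down to multiples of $M^{-1-\gamma}$. There are at most $\sum_j2^j2^{J-j}=(J+1)M$ coefficients, so there are at most $\exp(CMJ^2)$ labels. The new cells are the nonempty sets of networks with a common label.

Fix a reference network in a new cell, and mark its data with a bar. The vector $v_{ij}$ is a combination of $e_1,\dots,e_{2^j}$ whose coefficients lie in $[-2,2]$ and depend only on $t$. Hence every network in the new cell satisfies
\[
\zeta_i-\bar\zeta_i\in2(J+1)M\cdot M^{-1-\gamma}D\qquad\text{for all }i.
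\]
Applying \eqref{eq:zeta} to both networks, we obtain $(*_{\ell+1})$ with the sets
\[
\{\bar z_{\ell+1,\bar\theta_i}:i\le I\}\qquad\text{and}\qquad2RE'+CJM^{-\gamma}D
\]
in place of $Z$ and $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Write $\beta=1+2\gamma$. Since $2\gamma<a$, Lemma~\ref{lem:holder} shows that the hidden kernels are compressible of order $\gamma$. This is the only use of Assumption~\ref{asp} and of the exponent $a$. For large $N$, let $M$ be the largest power of $2$ with $M^{\beta+1}\le N$. Proposition~\ref{prop:dec} and Lemma~\ref{lem:ls} give \eqref{eq:main} with the last term replaced by
\[
C\Big(\frac{J^CM^{-\gamma}}{\sqrt N}+\frac{MJ^2+\log N}N\Big)\le CN^{-\beta/(\beta+1)}(\log N)^C .
\]
Running the argument with a slightly larger $\beta$ removes the logarithm.

\emph{Lower bound.} Suppose $b<\infty$ and let $\beta>b$. For some $R$ there are arbitrarily large $m$ and kernels $k\in\kk_R$ with $\lambda_m(k,P)\ge m^{-\beta}$. Let such a kernel come from layer $\ell$ and the measure $\nu$, and define
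\[
U:L^2(\nu)\to L^2(P),\qquad U\phi=\int h_{\ell,\theta}\,\phi(\theta)\D\nu(\theta).
\]
The integral operator of $k$ is $UU^*$. Thus the image under $U$ of the unit ball contains an $m$-dimensional ball of radius $m^{-\beta/2}$.

If $\|\phi\|_{L^2(\nu)}\le1$, the measure $\phi\nu$ has total variation at most $1$, and $|U\phi|\le C$. We carry this function to the output through one neuron in each later layer. Choose there a point $\theta$ with $K_\theta\ne0$. With weights and offset proportional to $K_\theta$, that neuron maps the incoming scalar $u$ to $\sigma(u_0+\kappa u)$. For suitable fixed $u_0$ and $\kappa>0$, this map is bi-Lipschitz on the range of $u$. Hence $\chi\circ U\phi\in\bb_{R'}$, where the radius $R'$ and the bi-Lipschitz map $\chi$ depend only on $R$, $\ell$ and the model.

An $m$-dimensional ball of radius $r$ contains $2^m$ points at mutual distance at least $r/2$. For every $r\le m^{-\beta/2}$, the set $\bb_{R'}$ therefore contains $2^m$ functions with mutual distances between $cr$ and $Cr$. Let $Y=2\sup_{\bb_{R'}}\|f\|_\infty$, and use responses $y\in\{-Y,Y\}$ with these regression functions. The Kullback--Leibler divergences between the laws of the samples are at most $CNr^2$. Take $N=\lceil m^{\beta+1}\rceil$ and $r^2=c_0m^{-\beta}$, with $c_0$ so small that $CNr^2\le(m\log2)/4$. Fano's inequality gives
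\[
\mathcal E_N(R',Y)\ge cr^2\ge cN^{-\beta/(\beta+1)}
\]
for infinitely many $N$. Letting $\beta\downarrow b$ finishes the proof.
\end{proof}

\begin{rmk}[Metric entropy]
Let $\beta$ be as in \eqref{eq:main}, and let $G\subset\bb_R$ be $\varepsilon$-separated in $L^2(P)$ with diameter at most $4\varepsilon$. With $C\varepsilon^{-2-2/\beta}$ samples, least squares identifies an element of $G$ with probability at least $1/2$. Fano's inequality then gives $\log|G|\le C\varepsilon^{-2/\beta}$. Summing over dyadic scales, the metric entropy of $\bb_R$ is $O(\varepsilon^{-2/\beta})$. With the packings above, this shows that the entropy exponent of large balls is $2/b$, as a supremum over $R$, whenever $b\le a+1$.
\end{rmk}

The estimator does not depend on $a$, $b$ or $P$. It thus adapts to any structure that makes the feature kernels decay faster, as in the following example.

\begin{cor}[Adaptation to the dimension of the data]
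Under Assumption~\ref{asp}, let $m\ge2$, and suppose that for every $\delta\in(0,1)$ the support of $P$ is covered by $C\delta^{-m}$ balls of radius $\delta$. Then $\varrho\ge(m+2)/(2m+2)$, whatever $d$ and $L$ are.
\end{cor}

\begin{proof}
The neurons are uniformly Lipschitz, so they are within $Cn^{-1/m}$ of the functions that are constant on each of $n$ suitable sets. By \eqref{eq:tail}, $b\ge1+2/m$. Also $a+1\ge2\ge1+2/m$.
\end{proof}

\section{Distribution-Free Rates}\label{sec:free}

We now drop Assumption~\ref{asp} and ask which rate is guaranteed by the hidden layers alone. The answer depends on a single number.

\begin{dfn}[Dimension of a hidden kernel]
Let $n_K(\delta)$ be the supremum, over all $Q$, of the number of points $\theta_i$ with $\|K_{\theta_i}-K_{\theta_j}\|_Q>\delta$ for $i\ne j$. The \emph{dimension} of $K$ is
\[
\dim K=\limsup_{\delta\to0}\frac{\log n_K(\delta)}{\log(1/\delta)}\in[0,\infty].
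\]
\end{dfn}

\begin{rmk}
The layer $H^s([0,1]^r)$ with $s>r/2+1$ has dimension $r$, because its unit ball is uniformly Lipschitz and contains multiples of the coordinate functions. The layer $\ell^2(\N)$ of the discrete model of \cite{BDRV} has dimension $2$, although its vectors $K_\theta$ are orthonormal. Indeed, $\sum_\theta\|K_\theta\|_Q^2\le1$ gives $n_K(\delta)\le1+4\delta^{-2}$, and the uniform measure on $n$ basis vectors separates them by $\sqrt{2/n}$.
\end{rmk}

One activation turns out to be extremal for all layers. It is
\[
\sigma_*(u)=\frac u2+\sum_{p\ge1}\varepsilon_p\sin(2^pu),\qquad\varepsilon_p=\frac1{8p^22^p},
\]
which is continuously differentiable with $1/4\le\sigma_*'\le3/4$.

\begin{thm}[Distribution-free minimax exponent]\label{thm:free}
Let $q=\max_{\ell\le L}\dim K_\ell$. For all $\sigma$, $d$ and $P$,
\[
\varrho\ge\frac{q+2}{2q+2},
\]
where the right-hand side is $1/2$ if $q=\infty$. If the hidden layers are infinite-dimensional and $\sigma=\sigma_*$, then the infimum of $\varrho$ over $d$ and $P$ equals this value.
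\end{thm}

The second assertion uses a construction that we will need again in Section~\ref{sec:relu}. In an infinite-dimensional RKHS, arbitrary values can be prescribed at any finite number of suitably chosen points. The layers before layer $\ell$ can therefore reproduce any fixed finite network of that depth, at finite cost. Let $u=(u_1,\dots,u_d)$ be fixed linear combinations of its last neurons. Given $Q$ on the unit ball of $\xx_\ell$, let $g_1,\dots,g_d$ be independent centered Gaussian vectors in $\xx_\ell$ with $\E\langle g_i,e\rangle^2=\|e\|_Q^2$. Setting $x^{(\ell)}=\sum_iu_ig_i$, we get
\begin{equation}\label{eq:gauss}
h_{\ell,\theta}=\sigma(\omega(\theta)\cdot u),\qquad\omega(\theta)=(g_1(\theta),\dots,g_d(\theta)).
\end{equation}
Since $\E\|g_i\|^2\le1$, we have $\sum_i\|g_i\|\le2d$ with probability at least $1/2$. On this event $|\omega(\theta)|\le2d$, and the cost is bounded independently of $Q$.

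\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{The rate is attained.} Let $q<\infty$ and $0<\gamma<1/q$, so that $n_{K_\ell}(\delta)\le C\delta^{-1/\gamma}$ for $\delta\le2$. Given $Q$, choose points $\theta_1,\theta_2,\dots$ so that the $\|\cdot\|_Q$-distance of each $K_{\theta_i}$ from its predecessors is at least half the supremum of such distances. The packing bound shows that the first $n$ vectors form a $Cn^{-\gamma}$-net of $\{K_\theta\}$.

Take $I=M$ and $e_k=K_{\theta_k}$. Let $t_{ijk}$ be $1$ for one $k\le2^j$ minimizing $\|K_{\theta_i}-K_{\theta_k}\|_Q$, and $0$ for the others. There are at most $M^{M(J+1)}$ such arrays, so $K_\ell$ is compressible of order $\gamma$.

Next, let $R\ge1$ and let $Q$ be the law of $R^{-\ell}x^{(\ell)}$. Then $\|h_{\ell,\theta}-h_{\ell,\theta'}\|_P\le R^\ell\|K_\theta-K_{\theta'}\|_Q$. The nets above and \eqref{eq:tail} give $b\ge1+2\gamma$ for all $\gamma<1/q$, that is, $b\ge1+2/q$. The proof of \eqref{eq:main} now applies to every $\beta\in(1,1+2/q)$.

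If $q=\infty$, apply Lemma~\ref{lem:rad} layer by layer with $Z=\{0\}$ to get $\Rad(\bb_R)\le C$. Lemma~\ref{lem:ls} with a single piece gives $\varrho\ge1/2$.

\emph{Separated frequencies.} For the converse we may assume $q>0$. Let $\dim K_\ell=q$, and fix $0<q'<q$ and $d$. In \eqref{eq:gauss}, let $u_i$ be the image of $x_i$ under the $(\ell-1)$-fold iterate of $\sigma_*$, which is a homeomorphism of $\R$ fixing $0$. Choose $P$ so that $u$ has a smooth, compactly supported density $\varphi$.

For infinitely many $n$ there are $Q$ and $\theta_1,\dots,\theta_n$ with $\|K_{\theta_i}-K_{\theta_j}\|_Q>n^{-1/q'}$ for $i\ne j$. Put $\omega_i=\omega(\theta_i)$ and $\eta=n^{-1/q'-2/d}$. For $i\ne j$, the event $|\omega_i-\omega_j|\le\eta$ has probability at most $(\eta n^{1/q'})^d=n^{-2}$. We can thus fix a realization with $\sum_i\|g_i\|\le2d$ in which none of these events occurs. All the $\omega_i$ but at most one lie in the annulus $\eta/2\le|\omega|\le2d$. This annulus is covered by $C\log n$ balls $\{\omega:|\omega-\bar\omega|\le|\bar\omega|/10\}$ centered in it. After relabeling, one of these balls contains $\omega_1,\dots,\omega_m$, where $m\ge cn/\log n$.

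Choose $p$ with $n^{1/d}\le2^p\eta<2n^{1/d}$, and let $\xi_i=2^p\omega_i$. For $i,j\le m$ and $p'\ge1$, we have $|\xi_i|\ge cn^{1/d}$ and
\[
|\xi_i+2^{p'}\omega_j|\ge cn^{1/d},\qquad|\xi_i-2^{p'}\omega_j|\ge cn^{1/d},
\]
except for the second inequality when $(p',j)=(p,i)$. For $p'\ne p$ this follows by comparing lengths. For $p'=p$ it follows from the choice of the ball and from the separation.

\emph{The feature kernel.} The Fourier transforms of $\varphi(u)$ and $u\varphi(u)$ decay faster than every power, and $\sum_{p'}\varepsilon_{p'}<\infty$. Hence, for every $A>0$,
\begin{align*}
\int\sigma_*(\omega_j\cdot u)e^{-\mathrm i\xi_i\cdot u}\varphi(u)\D u&=\frac{\varepsilon_p}{2\mathrm i}\,\delta_{ij}+O(n^{-A}),\\
\int e^{\mathrm i(\xi_j-\xi_i)\cdot u}\varphi(u)\D u&=\delta_{ij}+O(n^{-A}).
\end{align*}
Here $\varepsilon_p\ge cn^{-1/q'-3/d}(\log n)^{-2}$. Let $n$ be large and $f=\sum_{j\le m}w_jh_{\ell,\theta_j}$ with $w\in\R^m$. Consider the vector of inner products of $f$ with the $m$ exponentials. Its length is at least $\varepsilon_p|w|/4$ by the first identity, and at most $2\|f\|_P$ by the second. The feature kernel with $\nu$ uniform on $\theta_1,\dots,\theta_m$ therefore satisfies $\lambda_m(k,P)\ge c\varepsilon_p^2/m$. It follows that $b\le1+2/q'+6/d$. Since $\varrho\le b/(b+1)$, we conclude by letting $d\to\infty$ and $q'\to q$.
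\end{proof}

\section{ReLU Neural RKBS}\label{sec:relu}

In this section $\sigma(u)=\max\{u,0\}$, $P$ is uniform on $X$, and Assumption~\ref{asp} holds. We use two known results.

\begin{enumerate}[label=(\alph*)]
\item For $0<s<3/2$, one has $\|\,|g|\,\|_{H^s}\le C\|g\|_{H^s}$ on $\R^d$ \cite{BM}, and hence on $X$ by extension.
\item For $d\ge2$ and every $n$-dimensional subspace of $L^2(P)$, some function $\sigma(w\cdot x+t)$ with $|w|=1$ and $|t|\le2$ is at distance at least $cn^{-3/(2d)}$ from the subspace \cite{SX}.
\end{enumerate}

\begin{cor}[The shallow ReLU exponent at every depth]\label{cor:relu}
If $d\ge3$, then for every depth and all hidden kernels satisfying Assumption~\ref{asp},
\[
\varrho\ge\frac{d+3}{2d+3}.
\]
Equality holds if $\Theta_1=[0,1]^r$ with $r\ge d$ and $\xx_1$ contains the affine functions. In particular, it holds if $\xx_1$ is any Sobolev layer on this cube.
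\end{cor}

\begin{proof}
Fix $0<s<3/2$. By (a) and induction on the layer, the neurons of all networks of cost at most $R$ form a bounded subset of $H^s(X)$. They are therefore within $Cn^{-s/d}$ of an $n$-dimensional space of piecewise affine functions. By \eqref{eq:tail}, $b\ge1+3/d$. As $a+1\ge2\ge1+3/d$, Theorem~\ref{thm:main} gives the inequality.

Under the additional hypothesis, for any affine map $\omega:\R^r\to\R^{d+1}$ there is a network with $h_{1,\theta}(x)=\sigma(\omega(\theta)\cdot(x,1))$. Each facet of $[-1,1]^{d+1}$ is an affine image of $\Theta_1$. Thus, up to a factor at most $2$, every function in (b) is a neuron of one of $2(d+1)$ fixed networks. If $b>1+3/d$, Lemma~\ref{lem:vol} would give subspaces of dimension $2(d+1)n$ approximating all these functions within $Cn^{-\gamma}$, for some $\gamma>3/(2d)$. This contradicts (b), so $b=1+3/d$.
\end{proof}

For the ReLU in high dimension, the regime $b>a+1$ left open by Theorem~\ref{thm:main} is narrow.

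\begin{prop}
Let $d\ge2$, and let the hidden layers be infinite-dimensional. Then $b\le a+1+21/(d-1)$. Consequently, with no condition on $a$ and $b$,
\[
\frac b{b+1}-\frac3{d-1}\le\varrho\le\frac b{b+1}.
\]
\end{prop}

\begin{proof}
We may assume $a<\infty$. Let $\alpha>a$. For some $\ell$ and infinitely many $n$, there is $\nu$ with $\lambda_n(K_\ell,\nu)\ge\lambda:=n^{-\alpha}$. Rescaling eigenfunctions, we find $\phi_1,\dots,\phi_n$ in the unit ball of $\xx_\ell$ with $\int\phi_i\phi_j\D\nu=\lambda\delta_{ij}$. Let $Q$ be uniform on these functions. In the $n$-dimensional Euclidean space defined by $\|\cdot\|_Q$, the vector $K_\theta$ has second moment matrix $(\lambda/n)\,\mathrm{Id}$ under $\nu$. For a subspace $V$ of dimension at most $n/2$, it follows that
\[
\int\Big(\dist_Q(K_\theta,V)^2-\tfrac14\|K_\theta\|_Q^2\Big)\D\nu(\theta)\ge\frac\lambda4 .
\]
We can therefore choose successively $m=\lceil n/2\rceil$ vectors $K_{\theta_i}$ with $\|K_{\theta_i}\|_Q^2\ge\lambda/4$, such that the angle between any two has sine at least $1/2$.

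Use \eqref{eq:gauss} with $u=x$, which is possible because $x_i=\sigma(x_i)-\sigma(-x_i)$. The vectors $\omega_i=\omega(\theta_i)/\|K_{\theta_i}\|_Q$ are standard Gaussian. Let $\eta=n^{-3/(d-1)}$ and $i\ne j$. Conditionally on $\omega_i$, the vector $\omega_j$ is isotropic Gaussian with variance at least $1/4$. Its distance from $\R\omega_i$ is thus below $\eta$ with probability at most $(2\eta)^{d-1}$. For large $n$ there is a realization of bounded cost with
\[
\dist(\omega_j,\R\omega_i)\ge\eta,\qquad|\omega_i|\le\log n\qquad\text{for all }i\ne j.
\]
Then $|\omega_i|\ge\eta$, and the cosine $\tau_{ij}$ of the angle between $\omega_i$ and $\omega_j$ satisfies $\tau_{ij}^2\le1-(\eta/\log n)^2$.

Since $P$ is rotation invariant, the Gram matrix of the neurons is \cite{CS}
\[
c\,|\omega(\theta_i)|\,|\omega(\theta_j)|\,\psi(\tau_{ij}),\qquad\psi(\tau)=\sqrt{1-\tau^2}+\tau(\pi-\arccos\tau).
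\]
From $\psi''(\tau)=(1-\tau^2)^{-1/2}$ we see that the Taylor coefficients of $\psi$ are nonnegative, and at least $cp^{-5/2}$ in even degree $p\ge2$. All the matrices $(\tau_{ij}^p)$ are positive semidefinite. For an even $p$ of order $\eta^{-2}(\log n)^3$, the off-diagonal entries are at most $1/(2n)$. The least eigenvalue of the Gram matrix is therefore at least $c\lambda\eta^2p^{-5/2}$. With the uniform measure on $\theta_1,\dots,\theta_m$, this gives
\[
\lambda_m(k,P)\ge c\,n^{-\alpha-1-21/(d-1)}(\log n)^{-8},
\]
which proves the bound on $b$. The last claim follows from Theorem~\ref{thm:main}, because $t/(t+1)$ has derivative at most $1/9$ for $t\ge2$.
\end{proof}

\section{Conclusions and future work}

For H\"older hidden kernels and $b\le a+1$, learning all the layers of a neural RKBS has the same minimax exponent as kernel regression with the least favorable features the space can produce. For the ReLU with uniform inputs and $d\ge3$, neither depth nor infinite rank brings this exponent below its shallow value. With no information on the activation or the data, the exponent is fixed by the dimension of the hidden kernels.

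We have not determined the exponent for a fixed input distribution when $b>a+1$, where it lies between $(a+1)/(a+2)$ and $b/(b+1)$. We have also not optimized logarithmic factors or the dependence of the constants on the depth. Finally, our estimator is a near-minimizer over a ball, and we leave open whether an efficient algorithm can reach the same rates.

\appendix

\section{Rademacher averages and least squares}\label{sec:app}

Both lemmas below combine standard inequalities, in the form used above. Since $C(X)$ is separable, all the suprema are measurable.

\begin{lem}\label{lem:rad}
The functional $\Rad$ is homogeneous, subadditive under sums of sets, and unchanged by passing to closed absolutely convex hulls. If $G,Z\subset C(X)$ are finite and $E\subset C(X)$ is bounded, then, with an absolute constant $C$,
\begin{gather*}
\Rad(G)\le C\max_{g\in G}\|g\|_P\sqrt{\log(2|G|)}+C\max_{g\in G}\|g\|_\infty\frac{\log(2|G|)}{\sqrt N},\\
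\Rad\big(\{\sigma(z+g)-\sigma(z):z\in Z,\ g\in E\}\big)\le C\sqrt{\log(2|Z|)}\ \Rad(E).
\end{gather*}
\end{lem}

\begin{proof}
The first sentence follows from the definition. The first inequality is the maximal form of Bernstein's inequality \cite[Chapter 2]{BLM}. For the second, condition on the points $x_i$. Let $W$ be the supremum defining $\Rad(E)$, and let $W_z$ be the corresponding supremum over $\sigma(z+E)-\sigma(z)$. The contraction principle \cite[Theorem 4.12]{LT} gives $\E_\epsilon W_z\le2\E_\epsilon W$. The Khintchine--Kahane inequality \cite[Theorem 4.7]{LT} gives $(\E_\epsilon W_z^p)^{1/p}\le C\sqrt p\,\E_\epsilon W_z$ for $p\ge1$. Hence
\[
\E_\epsilon\max_zW_z\le C|Z|^{1/p}\sqrt p\ \E_\epsilon W .
\]
Take $p=1+\log|Z|$ and integrate over the points.
\end{proof}

\begin{lem}\label{lem:ls}
Suppose that $\bb_R$ is a union of at most $e^H$ sets $F$ with $\Rad(F-F)\le\tau$. Then every least squares estimator on $\bb_R$ satisfies
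\[
\E\|\hat f-f^*\|_P^2\le3\inf_{f\in\bb_R}\|f-f^*\|_P^2+C\Delta,\qquad\Delta=\frac\tau{\sqrt N}+\frac{H+\log N}N .
\]
\end{lem}

\begin{proof}
Let $g_f=(y-f(x))^2-(y-f^*(x))^2$, and write $\E_N$ for the empirical mean. For $f\in\bb_R$ we have
\[
|g_f|\le C,\qquad\E g_f=\|f-f^*\|_P^2,\qquad\E g_f^2\le C\|f-f^*\|_P^2 .
\]
Fix a piece $F$ and $r>0$ such that $F_r=\{f\in F:\|f-f^*\|_P\le r\}$ contains some $f_0$. Symmetrization and contraction, applied to $g_f-g_{f_0}$, and the variance bound for $g_{f_0}$ give
\[
\E\sup_{f\in F_r}|(\E_N-\E)g_f|\le C\,\frac{\tau+r}{\sqrt N}.
\]
By Talagrand's concentration inequality \cite[Theorem 12.5]{BLM}, for $t\ge1$ this supremum is at most $C(\tau/\sqrt N+r\sqrt{t/N}+t/N)$ with probability at least $1-e^{-t}$.

Take $t=H+2\log N$, and use a union bound over the pieces and over the $O(\log N)$ radii $r=2^i/\sqrt N$, $i\ge0$, needed to exhaust $\bb_R$. For each $f$, the smallest of these radii with $r\ge\|f-f^*\|_P$ is at most $2\|f-f^*\|_P+N^{-1/2}$. Thus, with probability at least $1-C/N$,
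\[
|(\E_N-\E)g_f|\le\tfrac12\|f-f^*\|_P^2+C\Delta\qquad\text{for all }f\in\bb_R .
\]
On this event, the inequality $\E_Ng_{\hat f}\le\E_Ng_f+1/N$ yields $\|\hat f-f^*\|_P^2\le3\|f-f^*\|_P^2+C\Delta$ for every $f\in\bb_R$. The complementary event contributes at most $C/N$ to the expectation.
\end{proof}

\end{document}
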